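# Marginal transformations and the curse of dimensionality: estimating distributions with an algebraic stochastic representation

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We study monotone marginal transformations of an algebraic formula in independent variables with arbitrary distributions.
- For such models with a positive Lipschitz copula density, the Kullback–Leibler risk of the copula part is $O(\sqrt{\log n/n})$ in every dimension.
- Without smoothness, the Wasserstein risk on $[0,1]^d$, $d\ge3$, is $O(n^{-d/(3d-2)})$ up to logarithms.
- The latter exponent is exact for linear formulas when discrete margins are allowed.

**Abstract**

Archimedean, elliptical and linear factor copulas are generated by applying a finite algebraic formula to independent random variables and then transforming each coordinate monotonically. We show that this structure alone keeps convergence rates from deteriorating to zero as the dimension grows. The formula, the input distributions and the transformations may all be unknown. If the copula density is Lipschitz and bounded away from zero, a two-stage estimator has Kullback–Leibler risk at most that of its marginal estimators plus $O(\sqrt{\log n/n})$. No exponent larger than $1/2$ holds for all dimensions and formulas. For such distributions on $[0,1]^d$, $d\ge3$, with no smoothness assumption, we obtain the Wasserstein rate $n^{-d/(3d-2)}$ up to a logarithmic factor. This exponent is minimax for linear formulas when the margins may be discrete. The same upper bound holds for rank-based estimation of the copula under continuous margins. The estimators are not computationally efficient.

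*AMS subject classifications:* 62G07, 62G20, 62H05

*Keywords:* Copula; Curse of dimensionality; Kullback–Leibler information criterion; Minimax rate; Stochastic representation

## 1. Introduction

Nonparametric estimation of a multivariate distribution becomes harder with each added variable. From $n$ observations in dimension $d$, a positive Lipschitz density can be estimated only at the rate $n^{-2/(d+2)}$ in the Kullback–Leibler Information Criterion (KLIC) [22]. For arbitrary distributions on the cube and $d\ge3$, the Wasserstein rate is $n^{-1/d}$ [12,21].

Chang and Wu [2], building on the univariate method of Ruppert and Cline [15], approach this problem by transforming the margins. Their estimator has the form

$$
\hat f(x)=\hat c\bigl(\hat F_1(x_1),\dots,\hat F_d(x_d)\bigr)\prod_{j=1}^d\hat f_j(x_j),\tag{1}
$$

and they split its KLIC into a marginal part, a copula part and a remainder. The marginal part consists of univariate problems, but the copula part is still $d$-dimensional. We ask when it too can be estimated at a low-dimensional rate, without committing to a copula family.

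Many copula families share a representation

$$
X_j=T_j\bigl(\Psi_j(S_1,\dots,S_k;\theta)\bigr),\qquad j=1,\dots,d.\tag{2}
$$

Here the inputs $S_i$ are independent, $\Psi$ is built from finitely many algebraic operations and comparisons, and the $T_j$ are nondecreasing. We show that the existence of such a representation is enough. Nothing is assumed about the laws of the inputs or the regularity of the $T_j$, and the representation need not be identifiable. The number of inputs may exceed $d$, so the gain does not come from a low-dimensional support.

We obtain two rates. For positive Lipschitz copula densities, an estimator of the form (1) attains the bivariate KLIC rate $n^{-1/2}$ for the copula part in every dimension, up to a logarithm. Without smoothness, the Wasserstein rate on the cube is $n^{-d/(3d-2)}$ for $d\ge3$, again up to a logarithm. Neither estimator is told the formula. Lower bounds show that the first exponent is the best one valid in all dimensions, and that the second is exact for linear formulas with arbitrary margins.

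Both rates come from one approximation theorem. Cutting each axis into $K$ intervals produces a table with $K^d$ cells. Under (2), this table can be described to accuracy $\delta$ with $O\{(K/\delta)\log(K/\delta)\}$ bits. Moreover, the model is closed under monotone marginal transformations, so data transformed by estimated margins still belong to it exactly.

Earlier results of this kind concern a specified structure. Nagler and Czado [11] obtain bivariate rates for smooth simplified vines. Samarov and Tsybakov [16] treat linear mixtures of smooth independent components, and Kubal et al. [8] treat log-concave ones. Neither allows a subsequent transformation. Genest et al. [4] estimate Archimedean generators, and Park and Gaynanova [14] obtain univariate Wasserstein rates under a Gaussian copula. General transport-based estimators attain the usual $d$-dimensional rates [19]. To our knowledge, the bounds below are new even for the post-nonlinear mixtures of [17], where $\Psi$ is linear.

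Several tools are borrowed. Counting configurations through the signs of polynomials follows [5,6,20]. The two selection rules are versions of those in [3,23] and [22], and the dyadic Wasserstein bound is standard [21]. One lower bound uses the mechanism behind cube-root rates in interval censoring [7].

Section 2 defines the models and estimators, and Section 3 states their properties. Section 4 explains how the formula is selected. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Estimator

Throughout, $d\ge2$, $n\ge2$ and $L=\log(en)$, and $C$ denotes an absolute constant. We write $D(f\|g)=\int f\log(f/g)$ for the KLIC and $\mathrm{TV}$ for the total variation distance. The 1-Wasserstein distance $W$ and all Lipschitz constants refer to the maximum norm.

### 2.1. Algebraic representations

**Definition.** A *formula of type* $(k,\ell,b,g)$ is a map $\Psi:\mathbb R^k\times\mathbb R^\ell\to\mathbb R^d$ with the following property. For each $j$, the sign of $\Psi_j(s;\theta)-t$ is determined by the signs of $b$ polynomials in $(s,\theta,t)$ with integer coefficients and degree at most $g$. Signs take the values $-1,0,1$, and $k,b,g\ge1$.

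The model $\mathcal M(\Psi)$ consists of all laws on $\mathbb R^d$ of the form (2), with independent real inputs, $\theta\in\mathbb R^\ell$, and nondecreasing $T_j:\mathbb R\to[-\infty,\infty]$.

By the Tarski–Seidenberg theorem, every finite composition of arithmetic operations, roots, maxima and branchings on inequalities is a formula. Real constants are treated as parameters, and undefined operations return zero. If $\Psi(S;\theta)$ has continuous margins, then $\mathcal M(\Psi)$ contains its copula combined with any margins. Three examples follow.

1. The *linear formula* $\Psi=AS$ has type $(k,dk,1,2)$. It covers Gaussian copulas, linear factor copulas [13] and post-nonlinear mixtures [17].
2. The formula $\Psi_j=-RE_j/(E_1+\dots+E_d)$ has type $(d+1,0,3,2)$. With exponential $E_j$ and arbitrary $R>0$, it gives every Archimedean copula [10].
3. The formula $\Psi=RAZ/\|Z\|_2$ has type $(d+1,d^2,3,6)$. With standard normal $Z$, it gives every elliptical copula [1].

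Max-linear models and copulas of finite normal mixtures are also covered.

There are countably many formulas. Fix an enumeration, let $\iota$ be the position of $\Psi$, and put

$$
\gamma=4kdbg,\qquad \Gamma_0=(k+1)(2k\gamma+\ell+d)\log(2e\gamma),\qquad \Gamma=\Gamma_0+2\log(2\iota).
$$

Note that $\Gamma\ge d\log(2d)$. If the three examples are listed first, with $k=d$ in the linear one, then each has $\Gamma=O(d^4\log d)$.

### 2.2. Estimating a table

A *table* is a probability vector on $\{1,\dots,K\}^d$. Let $\mathcal M_K(\Psi)$ be the set of tables belonging to $\mathcal M(\Psi)$. However the axes are cut into $K$ intervals, the cell probabilities of a law in $\mathcal M(\Psi)$ form a member of $\mathcal M_K(\Psi)$.

Suppose we have $n$ iid observations from a table $p$, with empirical table $p_n$. Take a countable set of candidate tables $q$, with weights $\Delta(q)\ge1$ such that $\sum_qe^{-\Delta(q)}\le1$. The candidates are specified in Section 4. We use two rules.

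The *mixing rule* places a prior proportional to $e^{-\Delta}$ on the candidates. It returns the average of the posterior predictive tables based on the first $0,1,\dots,n-1$ observations.

For the *minimum distance rule*, put $w(q)=\sqrt{\Delta(q)/n}$ and

$$
R(q)=\sup_{q'}\ \max_{A\in\{\{q>q'\},\{q'>q\}\}}\bigl\{|q(A)-p_n(A)|-w(q')\bigr\}.
$$

The rule returns a candidate that minimizes $R+w$ to within $1/n$.

### 2.3. The density estimator

Split an iid sample of size $2n$ into halves, and let $2\le K\le n$. From the first half, compute any marginal density estimates $\hat f_j$. Cut the $j$th axis into intervals $I_{j1},\dots,I_{jK}$ at the first-half order statistics of ranks $\lceil nz/K\rceil$, $1\le z<K$.

Apply the mixing rule to the cell labels of the second half, obtaining a table $\hat p$. For $x$ in cell $z=(z_1,\dots,z_d)$, set

$$
\hat f(x)=\hat p(z)\prod_{j=1}^d\frac{\hat f_j(x_j)}{\hat F_j(I_{jz_j})},\tag{3}
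$$

where $\hat F_j(I)=\int_I\hat f_j$. This has the form (1) with a piecewise constant $\hat c$. We assume $D(f_j\|\hat f_j)<\infty$, so that the denominators are almost surely positive.

### 2.4. The distribution estimator

Given $n$ iid observations on $[0,1]^d$, let $J=\lceil\log_2n\rceil$ and $K_*=(nL^2)^{1/(3d-2)}$. Write $Q_r$ for the table of a law $Q$ on the regular grid with $2^r$ intervals per axis.

For $1\le r\le J$, let $\tilde p_r$ be the empirical table if $2^r\le K_*$, and the minimum distance estimate otherwise. Define $\hat P$ as a minimizer of

$$
\sum_{r=1}^J2^{-r}\|Q_r-\tilde p_r\|_1\tag{4}
$$

among laws $Q$ supported on the centers of the finest cells.

To estimate a copula from $2n$ observations, transform the second half by the empirical marginal distribution functions of the first half, and then apply (4). The resulting estimator $\hat P_U$ depends only on ranks.

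## 3. Large sample properties

A $\delta$-net of a class is a set containing a point within distance $\delta$ of each member of the class.

**Theorem 1.** *Let $\Psi$ be a formula, $K\ge2$ an integer and $0<\delta\le1$.*

*(a) $\mathcal M_K(\Psi)$ has a $\delta$-net of tables in $\|\cdot\|_1$ whose log-cardinality is at most $\Gamma_0(K/\delta)\log(eK/\delta)$.*

*(b) The laws in $\mathcal M(\Psi)$ supported on $[0,1]^d$ have a $(1/K)$-net in $W$ whose log-cardinality is at most $\Gamma_0K\log(eK)$.*

We turn to densities. Let $f_K$ be (3) computed with the true table and the true margins, and put $H_K=D(f\|f_K)$. This is the mutual information lost by grouping the data.

For an integer $\Lambda\ge1$, let $\mathcal C(\Psi,\Lambda)$ be the set of $\Lambda$-Lipschitz copula densities $c$ that satisfy $1/\Lambda\le c\le\Lambda$ and whose law is in $\mathcal M(\Psi)$.

**Theorem 2.** *Let $f$ be the density of a law in $\mathcal M(\Psi)$, for some formula $\Psi$. The estimator (3), which does not depend on $\Psi$ or $\Lambda$, has the following properties.*

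*(a) For $2\le K\le n$,*

$$
E\,D(f\|\hat f)\le\sum_{j=1}^dE\,D(f_j\|\hat f_j)+EH_K+3L\sqrt{d\Gamma K/n}.
$$

*(b) If the copula density of $f$ belongs to $\mathcal C(\Psi,\Lambda)$ and $K=\lceil n^{1/4}\rceil$, then*

$$
E\,D(f\|\hat f)\le\sum_{j=1}^dE\,D(f_j\|\hat f_j)+C\Lambda^3\Gamma\sqrt{L/n}.
$$

The marginal risks enter with coefficient one, and no smoothness of the margins is required. Part (a) allows unbounded copula densities. If the mutual information $\int c\log c$ is finite, its last two terms vanish whenever $K\to\infty$ and $KL^2/n\to0$. An unrestricted histogram generally requires $K^d/n\to0$.

The next result does not require a density.

**Theorem 3.** *Let $d\ge3$ and $\rho_n=n^{-d/(3d-2)}L^{(d-2)/(3d-2)}$. The estimators $\hat P$ and $\hat P_U$ satisfy the following bounds simultaneously for all formulas $\Psi$.*

*(a) For every law $P$ on $[0,1]^d$,*

$$
E\,W(\hat P,P)\le C\Gamma^{1/3}\rho_n+6\inf_{P'\in\mathcal M(\Psi)}\mathrm{TV}(P,P').
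$$

*(b) If $P\in\mathcal M(\Psi)$ is a law on $\mathbb R^d$ with continuous margins and copula $P_U$, then $E\,W(\hat P_U,P_U)\le C\Gamma^{1/3}\rho_n$.*

We always have $\rho_n\le(L/n)^{1/3}$. For the three examples with $\Gamma=O(d^4\log d)$, a sample of order $d^4\varepsilon^{-3}$, up to logarithms, therefore suffices for expected error $\varepsilon$.

**Theorem 4.** *Let $d\ge2$. For every estimator based on $n$ observations, the following lower bounds hold. The constant $\kappa>0$ depends only on $d$ and, in (b), on $s$.*

*(a) Consider the laws on $[0,1]^d$ given by the linear formula with $k=d$ and invertible $A$, with discrete margins allowed. The worst-case Wasserstein risk is at least $\kappa n^{-d/(3d-2)}$.*

*(b) For each integer $1\le s\le d$ there is a formula $\Psi^{(s)}$, depending only on $d$ and $s$, for which the worst-case KLIC risk over $\mathcal C(\Psi^{(s)},2)$ is at least*

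$$
\kappa\,n^{-\frac12-\frac{s}{2d+4s}}.
$$

*This remains true when all partial derivatives of $c$ of orders $1,\dots,s$ are bounded by one.*

*(c) The worst-case Wasserstein risk over $\mathcal C(\Psi^{(1)},2)$ is at least $\kappa n^{-(d+1)/(3d)}$.*

Part (a) matches Theorem 3(a) up to the logarithm for every $d\ge3$. Part (b) shows that no exponent above $1/2$ can hold in Theorem 2(b) for all dimensions, whatever fixed order of smoothness is imposed. Part (c) shows that the limiting exponent $1/3$ in Theorem 3(b) cannot be raised.

## 4. Model specification

The formula is selected by pooling candidates from all formulas. Each $\Psi$ contributes a finite list $\mathcal Q$, whose members receive the weight

$$
\Delta=\log|\mathcal Q|+2\log(2\iota).
$$

For the density estimator, each pair $(\Psi,\Lambda)$ contributes a further list, with $2\log(2\Lambda)$ added to the weight. A table occurring in several lists receives its smallest weight. Since $\sum_{i\ge1}(2i)^{-2}<1/2$, we have $\sum_qe^{-\Delta(q)}\le1$.

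*Distribution estimator.* At resolution $K$, the list for $\Psi$ is the net of Theorem 1(a) with $\delta=(\Gamma KL/n)^{1/3}$.

*Density estimator.* The list for $\Psi$ is the net of Theorem 1(a) with $\delta=\sqrt{\Gamma K/(dn)}$. For $(\Psi,\Lambda)$, apply Theorem 1(b) with $K'=\lceil\sqrt{n/L}\,\rceil$ in place of $K$. From each ball of radius $1/K'$ about a net point that meets $\mathcal C(\Psi,\Lambda)$, choose one density $c'$ in that class. List its table on the regular grid with $K$ intervals per axis. Finally, replace every candidate $q$ for the density estimator by

$$
q^\circ=(1-1/n)q+K^{-d}/n.
$$

For both estimators, a prescribed $\delta>1$ means that the list contains only the uniform table.

## 5. Concluding remarks

The representation (2) places arbitrary univariate functions on both sides of a finite formula. We have shown that the resulting copulas can be estimated at polynomial rates whose exponents stay away from zero as the dimension grows. A particular family may admit faster rates when it is known in advance.

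Two gaps remain in fixed dimension. For positive Lipschitz copula densities, we locate the worst-case KLIC exponent only between $1/2$ and $1/2+1/(2d+4)$. For continuous margins and $d\ge3$, we locate the worst-case Wasserstein exponent for the copula only between $d/(3d-2)$ and $(d+1)/(3d)$, because the exact lower bound uses discrete margins. The candidate lists are also too large for computation, and we do not know whether these rates can be attained in polynomial time.

## Appendix

### Proof of Theorem 1

*Step 1: discretizing the inputs.* Write $S_i=G_i^{-1}(V_i)$, where the $V_i$ are independent uniforms and $G_i^{-1}$ is a quantile function. Divide $(0,1)$ into $N$ equal strata, and let $V_i'$ be the midpoint of the stratum containing $V_i$. Put $S_i'=G_i^{-1}(V_i')$, and let $X'$ be (2) with inputs $S'$. We claim that, for all $j$ and $x$,

$$
\Pr\bigl(1\{X_j\le x\}\ne1\{X_j'\le x\}\bigr)\le 2kbg/N.\tag{5}
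$$

The set $\{y:T_j(y)\le x\}$ is empty, the whole line, or a half-line with some endpoint $t$. Only the last case needs an argument. The indicator in (5) is then determined by the signs of $b$ polynomials in the inputs.

Replace the inputs one at a time. When replacing $S_i$, condition on all the other inputs, which are independent of $V_i$. As functions of $s_i$, those polynomials that do not vanish identically have at most $bg$ roots in total. The indicator is therefore constant on each of at most $2bg+1$ intervals, counting the roots as degenerate intervals.

The preimages of these intervals under the monotone map $G_i^{-1}$ partition $(0,1)$ into intervals, with at most $2bg$ interior endpoints. The replacement can change the indicator only if the open stratum of $V_i$ contains one of these endpoints. This has probability at most $2bg/N$. Summing over $i$ proves (5).

*Step 2: counting.* Suppose that each $T_j$ takes values in $\{1,\dots,K\}$. The vector $S'$ is uniform on an array of $N^k$ points, counted with multiplicity, and the array is specified by $kN$ real numbers. On this finite array, each event $\{T_j(\Psi_j)\le z\}$ coincides with $\{\Psi_j\le t_{jz}\}$ for some real $t_{jz}$.

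The table of $X'$ is thus determined by the signs of at most $dKbN^k$ fixed polynomials of degree at most $g$. Their variables are the array coordinates, $\theta$ and the $t_{jz}$, and they number $v\le kN+\ell+dK$.

We use Warren's bound [20], in the form given in [5]: $m\ge v$ real polynomials of degree at most $g$ in $v$ variables realize at most $(8egm/v)^v$ sign vectors. By repeating polynomials when $m<v$, the bound $(8egm)^v$ holds for all $m\ge1$.

Take $N=\lceil\gamma K/\delta\rceil\le2\gamma K/\delta$. The logarithm of the number of possible tables of $X'$ is then at most

$$
v\log(2e\gamma KN^k)\le(2k\gamma+\ell+d)\frac K\delta\,(k+1)\log\frac{2e\gamma K}{\delta}\le\Gamma_0\frac K\delta\log\frac{eK}\delta .
$$

*Step 3: the nets.* In (a) we may assume that $T_j$ takes values in $\{1,\dots,K\}$. By (5), $\Pr(X\ne X')\le2dKkbg/N\le\delta/2$. The two tables are therefore within $\delta$ in $\|\cdot\|_1$.

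In (b) we may assume that $T_j$ takes values in $[0,1]$. Take $N=\gamma K$. Integrating (5) over $x\in[0,1]$ and summing over $j$ gives $E\|X-X'\|_\infty\le1/(2K)$. Moving $X'$ to the center of its regular grid cell costs at most another $1/(2K)$. The resulting law is determined by one of the tables counted in Step 2 with $\delta=1$. ∎

### Risk of the two rules

**Lemma 1.** *For every table $p$ and every candidate $q$, the mixing estimate $\hat p$ and the minimum distance estimate $\tilde p$ satisfy*

$$
E\,D(p\|\hat p)\le D(p\|q)+\Delta(q)/n,\qquad E\|\tilde p-p\|_1\le3\|p-q\|_1+18w(q).
$$

*Proof.* The Bayes mixture of the $n$-fold product laws dominates $e^{-\Delta(q)}q^{\otimes n}$. The divergence of $p^{\otimes n}$ from this mixture is therefore at most $nD(p\|q)+\Delta(q)$. By the chain rule, it equals the sum of the expected divergences of $p$ from the $n$ predictive tables. Convexity gives the first bound.

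For the second, put

$$
\xi=\sup\bigl\{|p_n(A)-p(A)|-w(q')-w(q'')\bigr\}_+,
$$

where the supremum is over candidates $q',q''$ and $A=\{q'>q''\}$. Hoeffding's inequality and a union bound give $\Pr(\xi>x)\le2e^{-2nx^2}$, so $E\xi\le2/\sqrt n$. By definition, $R(q)\le\mathrm{TV}(p,q)+w(q)+\xi$. Evaluating on the set $\{\tilde p>q\}$ gives

$$
\mathrm{TV}(\tilde p,q)\le R(\tilde p)+w(q)+R(q)+w(\tilde p)\le2\{R(q)+w(q)\}+1/n.
$$

Hence $\mathrm{TV}(\tilde p,p)\le3\mathrm{TV}(p,q)+4w(q)+2\xi+1/n$. Take expectations and use $w(q)\ge n^{-1/2}$. ∎

### Proof of Theorem 2

Condition on the first half of the sample. Let $p\in\mathcal M_K(\Psi)$ be the true table. Put $v_j(z)=F_j(I_{jz})$ and $\hat v_j(z)=\hat F_j(I_{jz})$, so that $v_j$ is the $j$th margin of $p$. Writing $f/\hat f=(f/f_K)(f_K/\hat f)$ yields the exact decomposition

$$
D(f\|\hat f)=\sum_{j=1}^d\bigl\{D(f_j\|\hat f_j)-D(v_j\|\hat v_j)\bigr\}+H_K+D(p\|\hat p).\tag{6}
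$$

The terms $D(v_j\|\hat v_j)$ are nonnegative and can be dropped.

*Part (a).* Let $\delta=\sqrt{\Gamma K/(dn)}$. We must show that $E\,D(p\|\hat p)\le3dL\delta$. All entries of all candidates, and hence of $\hat p$, are at least $n^{-d-1}$. This settles the case $\delta>1$.

Suppose that $\delta\le1$. Since $\delta\ge\sqrt{K/n}$, we have $K/\delta\le n$ and $1/n\le\delta/2$. Theorem 1(a) therefore provides a candidate with

$$
\mathrm{TV}(p,q^\circ)\le\delta,\qquad \Delta(q^\circ)/n\le\Gamma KL/(n\delta)=dL\delta.
$$

For $1\le x\le B$ we have $x\log x\le(x-1)(1+\log B)$. Apply this with $x=p/q^\circ$ and $B=n^{d+1}$ on the cells where $p>q^\circ$. It gives $D(p\|q^\circ)\le2dL\delta$, and Lemma 1 completes the argument.

*Part (b).* Under the true marginal distribution functions, cell $z$ corresponds to a box $R_z\subset[0,1]^d$ of volume $\prod_jv_j(z_j)$. Let $\eta$ be the largest distance between a transformed cut point and the corresponding regular cut point. The Dvoretzky–Kiefer–Wolfowitz inequality [9] and a union bound give

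$$
\Pr(\eta>x+1/n)\le2de^{-2nx^2},\qquad\text{so}\qquad E\eta^2\le C\log(2d)/n.\tag{7}
$$

Let $\bar c$ be the function obtained by averaging $c$ over each $R_z$. These boxes have diameter at most $1/K+2\eta$, so

$$
H_K=D(c\|\bar c)\le\int\frac{(c-\bar c)^2}{\bar c}\le\Lambda^3(1/K+2\eta)^2.\tag{8}
$$

By construction, one of the densities $c'$ chosen in Section 4 satisfies $W(c,c')\le2/K'$. The function $c-c'$ is $2\Lambda$-Lipschitz. Using it as a test function for $W$ gives

$$
D(c\|c')\le\Lambda\int(c-c')^2\le2\Lambda^2W(c,c')\le4\Lambda^2/K'.
$$

Let $q$ be the regular table of $c'$, and put $q^*(z)=\int_{R_z}c'$. By the data processing inequality, $D(p\|q^*)\le4\Lambda^2/K'$.

The affine map from the regular cell onto $R_z$ moves each point by at most $\eta$. The averages of $c'$ over these two boxes thus differ by at most $\Lambda\eta$. Both are at least $1/\Lambda$, so

$$
\log\frac{q^*(z)}{q(z)}\le\Lambda^2\eta+\sum_j\log\{Kv_j(z_j)\}.
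$$

For each $j$, we also have $\sum_zv_j(z)\log\{Kv_j(z)\}\le K\sum_z\{v_j(z)-1/K\}^2\le4K^2\eta^2$. Since $q^\circ\ge(1-1/n)q$, it follows that

$$
D(p\|q^\circ)\le4\Lambda^2/K'+\Lambda^2\eta+4dK^2\eta^2+2/n.\tag{9}
$$

Finally, $\Delta(q^\circ)\le\Gamma K'L+2\log(2\Lambda)$. Combine this with (6)–(9) and Lemma 1. The result follows from $n^{1/4}\le K\le2n^{1/4}$, $\sqrt{n/L}\le K'\le2\sqrt{n/L}$ and $\Gamma\ge d\log(2d)$. ∎

For the remark after the theorem, suppose that $\int c\log c<\infty$. Then $H_K=\int c\log c-\int\bar c\log\bar c$ lies between $0$ and $\int c\log c$. As the mesh tends to zero, $\bar c\to c$ in $L^1$, and Fatou's lemma gives $H_K\to0$. By (7) and bounded convergence, $EH_K\to0$ when $K\to\infty$.

### Proof of Theorem 3

*Part (a).* For laws $P,Q$ on $[0,1]^d$,

$$
W(P,Q)\le2^{-J}+\sum_{r=1}^J2^{-r-1}\|P_r-Q_r\|_1.\tag{10}
$$

To see this, take a 1-Lipschitz function $\varphi$, and let $\varphi_r(x)$ be its value at the center of the level-$r$ cell containing $x$. Then $\varphi_0$ is constant, $|\varphi_r-\varphi_{r-1}|\le2^{-r-1}$ and $|\varphi-\varphi_J|\le2^{-J-1}$. Telescoping and Kantorovich duality give (10).

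Moving $P$ to the centers of the finest cells leaves $P_1,\dots,P_J$ unchanged, so the minimum in (4) is at most the value at $P$. The triangle inequality and (10) then give

$$
W(\hat P,P)\le\frac1n+\sum_{r=1}^J2^{-r}\|\tilde p_r-P_r\|_1.
$$

For $K=2^r\le K_*$, the Cauchy–Schwarz inequality gives $E\|\tilde p_r-P_r\|_1\le\sqrt{K^d/n}$.

For $K=2^r>K_*$, let $\delta=(\Gamma KL/n)^{1/3}$ and $P'\in\mathcal M(\Psi)$. Extend the outer grid intervals to infinity, so that $P'_r$ is defined. If $\delta\le1$, then $K/\delta\le n$. Theorem 1(a) then provides a candidate within $\delta$ of $P'_r$ whose weight is at most $\Gamma KL/\delta=n\delta^2$. By Lemma 1,

$$
E\|\tilde p_r-P_r\|_1\le6\,\mathrm{TV}(P,P')+21(\Gamma KL/n)^{1/3}.
$$

This bound is trivial if $\delta>1$.

Since $d\ge3$, both resulting sums are geometric, and

$$
E\,W(\hat P,P)\le\frac1n+CK_*^{d/2-1}n^{-1/2}+CK_*^{-2/3}(\Gamma L/n)^{1/3}+6\,\mathrm{TV}(P,P').
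$$

The choice of $K_*$ makes $K_*^{d/2-1}n^{-1/2}=K_*^{-2/3}(L/n)^{1/3}=\rho_n$.

*Part (b).* Given the first half, the transformed observations are iid from a law in $\mathcal M(\Psi)$ on $[0,1]^d$, so (a) applies. The Wasserstein distance from this law to $P_U$ is at most the largest uniform error of the $d$ empirical marginal distribution functions. As in (7), its expectation is at most $C\sqrt{\log(2d)/n}\le C\Gamma^{1/3}\rho_n$. ∎

### Proof of Theorem 4

We use the following form of Assouad's lemma. Let $P_\sigma$, $\sigma\in\{-1,1\}^B$, be laws, and let $H$ denote the Hamming distance. Suppose that:

- the loss is a metric or the square of a metric;
- the loss between $P_\sigma$ and $P_{\sigma'}$ is at least $\alpha H(\sigma,\sigma')$;
- $nD(P_\sigma\|P_{\sigma'})\le1/2$ whenever $H(\sigma,\sigma')=1$.

Then every estimator has worst-case risk at least $\alpha B/16$. This follows from [18, Theorem 2.12] and Pinsker's inequality, after replacing the estimate by the nearest $P_\sigma$.

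*Part (a).* Let $K$ be the smallest odd integer with $K\ge3$ and $K^{3d-2}\ge n$, and put $M=K^{d-1}$. Let $S_2,\dots,S_d$ be uniform on $\{0,\dots,K-1\}$. The index $I=\sum_{j=2}^dK^{j-2}S_j$ determines these inputs and is uniform on $\{0,\dots,M-1\}$. Define

$$
X_1=\frac1K\Bigl\lfloor\frac{S_1+I}M\Bigr\rfloor,\qquad X_j=\frac{S_j}K\quad(j\ge2).
$$

This is a linear model with a unit triangular matrix.

Let $\mathcal T=\{zM-i:z=2,4,\dots,K-1,\ 0\le i<M\}$. This set has $B=M(K-1)/2\ge K^d/3$ elements. Take $\sigma_t=\pm1$ on $\mathcal T$ and $\sigma_t=0$ elsewhere. Give $S_1$ the law on $\{0,\dots,KM-1\}$ with

$$
\Pr(S_1<t)=\frac{t+\sigma_t/8}{KM},\qquad t=0,\dots,KM.
$$

These values increase from $0$ to $1$, and $X\in[0,1]^d$. We have

$$
\Pr(KX_1=z,\ I=i)=M^{-1}\Pr\{zM-i\le S_1<(z+1)M-i\}.
$$

For $t=zM-i\in\mathcal T$, neither $t-M$ nor $t+M$ belongs to $\mathcal T$. With $a=1/(8M)$, the atoms $(z-1,i)$ and $(z,i)$ therefore have probabilities $K^{-d}(1+a\sigma_t)$ and $K^{-d}(1-a\sigma_t)$. These pairs of atoms are disjoint, and all other probabilities are free of $\sigma$.

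For neighboring sign vectors, the chi-squared bound on the KLIC gives

$$
nD(P_\sigma\|P_{\sigma'})\le16na^2K^{-d}=\tfrac14nK^{-(3d-2)}\le\tfrac14.
$$

Distinct atoms are at least $1/K$ apart, so $W\ge\mathrm{TV}/K=2aK^{-d-1}H(\sigma,\sigma')$. Assouad's lemma gives the lower bound $K^{-d}/192$. Since $K\le3n^{1/(3d-2)}$, part (a) follows.

*A family of copulas.* On $[0,1]^d$ let

$$
\psi(v)=\prod_{j=1}^d(1-2v_j)\{v_j(1-v_j)\}^{s+1},
$$

and extend it by zero. This function is $C^s$ and bounded in absolute value by one. It changes sign under each reflection $v_j\mapsto1-v_j$. For integers $1\le m\le K$ and $0<a\le\min(1/2,K^dm^{-2d})$, define

$$
c_\sigma(x)=1+a\sum_{z\in\{0,\dots,m-1\}^d}\sigma_z\psi(Kx-z),\qquad x\in[0,1]^d.\tag{11}
$$

Each bump integrates to zero in every variable, so $c_\sigma$ is a copula density. We show that one formula $\Psi^{(s)}$, with parameters $(K,m)$, represents all of these densities.

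Put $i(z)=1+\sum_jm^{j-1}z_j$, and take the following independent inputs:

- $Z_1,\dots,Z_d$, uniform on $\{0,\dots,m-1\}$;
- $V_1,\dots,V_d$, uniform on $[0,1]$, and $V_0$, uniform on $[-1,1]$;
- $S_0$, equal to $\sigma_zi(z)$ with probability $am^dK^{-d}$ for each $z$, and to $0$ otherwise.

The restriction on $a$ ensures that the law of $S_0$ exists.

Let $V^*=V$ if $V_0\le\operatorname{sign}(S_0)\psi(V)$, and let $V^*=(1-V_1,V_2,\dots,V_d)$ otherwise. Given $S_0$, the vector $V^*$ has density $1+\operatorname{sign}(S_0)\psi$. If $|S_0|=i(Z)$, the formula returns $(Z+V^*)/K$. For each $z$, this branch is taken with $Z=z$ with probability $aK^{-d}$. It therefore contributes $a\{1+\sigma_z\psi(Kx-z)\}$ to the density on cell $z$.

If $|S_0|\ne i(Z)$, the formula returns an independent vector with density proportional to $1-a1_{[0,m/K]^d}$ on the cube. This law is a mixture of uniform laws on at most $d+1$ boxes. It is generated by one further input that selects among $d+1$ vectors of independent inputs. The second branch has probability $1-a(m/K)^d$, so it contributes exactly $1-a1_{[0,m/K]^d}$. The two contributions add up to (11). The operations used depend only on $d$ and $s$.

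The family (11) satisfies

$$
\|c_\sigma-c_{\sigma'}\|_2^2=4a^2K^{-d}\|\psi\|_2^2\,H(\sigma,\sigma').\tag{12}
$$

Since $c_\sigma\ge1/2$, neighboring members have KLIC at most $8a^2K^{-d}$.

*Part (b).* Choose

$$
K=\lceil n^{1/(d+2s)}\rceil,\qquad m=\lfloor K^{(d+s)/(2d)}\rfloor,\qquad a=a_0K^{-s}.
$$

Here $a_0\le1/4$ depends only on $d$ and $s$, and is small enough that all partial derivatives of (11) of orders $1,\dots,s$ are bounded by $1/d$. Since $s\le d$, we have $m\le K$. Also $m^{2d}\le K^{d+s}$, so the restriction on $a$ holds. Thus $c_\sigma\in\mathcal C(\Psi^{(s)},2)$, and $8na^2K^{-d}\le1/2$.

The KLIC dominates the squared Hellinger distance $\int(\sqrt f-\sqrt g)^2$. Between members of our family, the latter is at least one sixth of (12). Assouad's lemma with $B=m^d$ gives a lower bound of order

$$
m^da^2K^{-d}\asymp K^{-(d+3s)/2}\asymp n^{-\frac12-\frac s{2d+4s}}.
$$

*Part (c).* Take $s=1$, $m=K=\lceil n^{1/(3d)}\rceil$ and $a=a_0K^{-d}$. Again $c_\sigma\in\mathcal C(\Psi^{(1)},2)$ and $8na^2K^{-d}\le1/2$. The Lipschitz constant of $c_\sigma-c_{\sigma'}$ is at most $aK$ times a constant depending on $d$. Using this difference as a test function and applying (12), we obtain

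$$
W(c_\sigma,c_{\sigma'})\ge\kappa'aK^{-d-1}H(\sigma,\sigma')
$$

for some $\kappa'>0$ depending only on $d$. Assouad's lemma with $B=K^d$ gives a lower bound of order $a/K\asymp n^{-(d+1)/(3d)}$. ∎

## References

[1] S. Cambanis, S. Huang, G. Simons, On the theory of elliptically contoured distributions, J. Multivariate Anal. 11 (1981) 368–385.

[2] M.-S. Chang, X. Wu, Transformation-based nonparametric estimation of multivariate densities, J. Multivariate Anal. 135 (2015) 71–88.

[3] L. Devroye, G. Lugosi, Combinatorial Methods in Density Estimation, Springer, 2001.

[4] C. Genest, J. Nešlehová, J. Ziegel, Inference in multivariate Archimedean copula models, TEST 20 (2011) 223–256.

[5] P.W. Goldberg, M.R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995) 131–148.

[6] J.E. Goodman, R. Pollack, Upper bounds for configurations and polytopes in $\mathbb R^d$, Discrete Comput. Geom. 1 (1986) 219–227.

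[7] P. Groeneboom, J.A. Wellner, Information Bounds and Nonparametric Maximum Likelihood Estimation, Birkhäuser, 1992.

[8] S. Kubal, C. Campbell, E. Robeva, Log-concave density estimation with independent components, arXiv:2401.01500, 2024.

[9] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (1990) 1269–1283.

[10] A.J. McNeil, J. Nešlehová, Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions, Ann. Statist. 37 (2009) 3059–3097.

[11] T. Nagler, C. Czado, Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas, J. Multivariate Anal. 151 (2016) 69–89.

[12] J. Niles-Weed, Q. Berthet, Minimax estimation of smooth densities in Wasserstein distance, Ann. Statist. 50 (2022) 1519–1540.

[13] D.H. Oh, A.J. Patton, Modeling dependence in high dimensions with factor copulas, J. Bus. Econom. Statist. 35 (2017) 139–154.

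[14] J. Park, I. Gaynanova, Fréchet regression of multivariate distributions with nonparanormal transport, arXiv:2603.07014, 2026.

[15] D. Ruppert, D.B.H. Cline, Bias reduction in kernel density estimation by smoothed empirical transformations, Ann. Statist. 22 (1994) 185–210.

[16] A. Samarov, A. Tsybakov, Nonparametric independent component analysis, Bernoulli 10 (2004) 565–582.

[17] A. Taleb, C. Jutten, Source separation in post-nonlinear mixtures, IEEE Trans. Signal Process. 47 (1999) 2807–2820.

[18] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[19] S. Wang, Y. Marzouk, On minimax density estimation via measure transport, arXiv:2207.10231, 2022.

[20] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167–178.

[21] J. Weed, F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance, Bernoulli 25 (2019) 2620–2648.

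[22] Y. Yang, A. Barron, Information-theoretic determination of minimax rates of convergence, Ann. Statist. 27 (1999) 1564–1599.

[23] Y.G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. 13 (1985) 768–774.
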